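# Planting a Signal by Linearity of Expectation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the signal-planting theorem of Hardt, Mazumdar, Mendler-Dünner, and Zrnic, which says that a small collective can make a nearly optimal classifier associate a rare signal with a target label. The proof takes the expectation of one bounded function under the training mixture. It treats optimal and suboptimal classifiers together, uses no likelihood ratios, and applies to arbitrary feature spaces. We obtain the exact stated bound under the mixture notion of suboptimality that the original proof uses. Under the total variation notion in the original definition, the stated constant is false for suboptimal classifiers, and the same proof gives the correct one. Matching examples show that both constants are optimal.

## 1 Introduction

Workers and consumers supply the data on which digital platforms train their models. One person's data counts for little, but a group that edits its data in concert can change what a platform learns. Hardt et al. (2023) made this precise in their model of algorithmic collective action.

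Their main theorem concerns a collective that makes up a fraction $\alpha$ of the population. Its members mark their features with a signal and report a target label. Suppose that the signal has probability at most $\xi$ in the unmodified data, and that wherever it occurs, the target label trails the likeliest label by at most $\Delta$. Against an $\epsilon$-suboptimal classifier, Theorem 1 of the revised version of their paper bounds the success probability by

$$
S(\alpha)\;\ge\;1-\frac{1-\alpha}{\alpha}\cdot\frac{(1-\epsilon)\Delta+\epsilon}{1-2\epsilon}\cdot\xi. \tag{1}
$$

This note derives the bound from linearity of expectation.

### 1.1 Our contribution

**A one-step proof.** We ask how much accuracy the firm would gain by predicting the target label whenever it sees the signal. On the collective's data it would gain exactly $1-S(\alpha)$. On everyone else's data it would lose at most $\Delta\xi$. An optimal firm cannot gain, so

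$$
\alpha\,(1-S(\alpha))\;\le\;(1-\alpha)\,\Delta\,\xi .
$$

This is (1) for $\epsilon=0$. The general proof, in Appendix A.1, is the same comparison with a fixed charge for each changed prediction.

**The sharp dependence on suboptimality.** Hardt et al. define suboptimality by a perturbation of size $\epsilon$ in total variation, whereas their proof treats the perturbation as a mixture with weight $\epsilon$. For mixtures we prove (1) over the whole range of parameters. For total variation in its standard normalization, (1) cannot be proved, because it fails on a two-point example. There we prove the bound with $\Delta+2\epsilon$ in place of $(1-\epsilon)\Delta+\epsilon$. We then show that neither bound can be improved.

### 1.2 Related work

The closest proofs are those of Hardt et al. (2023) and of Battiloro et al. (2025), who allow several collectives. Both have two stages. The first compares the target with every rival label at a fixed feature vector, and finds a threshold on a likelihood ratio that guarantees success there. The second applies a Markov-type inequality to this ratio and evaluates its mean. Hardt et al. then repeat the argument for $\epsilon>0$ using a coupling lemma.

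Our proof needs no criterion for success at a point, and hence no ratio and no tail bound. It also dispenses with point masses, so it covers continuous and singular distributions without change. The arguments are related: on a finite space, our inequality can also be obtained by negating their pointwise criterion, clearing denominators, and summing over the points of failure. Pointwise criteria remain useful for the finer, finite-sample guarantees of Gauthier et al. (2025), which we do not address.

The total variation bound with $\Delta+2\epsilon$ is not new. On finite spaces it is the single-collective case of Theorem 1 of Battiloro et al. (2025). Battiloro et al. (2026) distinguish mixture from total variation perturbations and identify their respective margins as $\epsilon/(1-\epsilon)$ and $2\epsilon$. Our short computation of these margins is the one in these earlier papers.

Comparing a classifier's risk with that of a competitor is a textbook device (Devroye et al., 1996, Chapter 2). In nearby settings, Wang et al. (2023) bound the error of a backdoor attack through the risk on the poisoned distribution, and Ben-Dov et al. (2024) relate differences in success to differences in validation accuracy. Our observation is that one such comparison already gives the sharp signal-planting bound.

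## 2 Problem formulation

We use the model of Hardt et al. Features lie in a measurable space $\mathcal X$, labels lie in a finite set $\mathcal Y$, and $\mathcal P_0$ is the base distribution on $\mathcal X\times\mathcal Y$. The collective fixes a map $g\colon\mathcal X\to\mathcal X$ and a target label $y^*$. The *signal set* is $\mathcal X^*=g(\mathcal X)$. All maps and sets are assumed measurable, and versions of conditional probabilities are fixed. For a set of features $A$, we abbreviate $\mathcal P_0(A\times\mathcal Y)$ to $\mathcal P_0(A)$, and likewise for other distributions.

**Feature–label strategy.** Each member reports $(g(x),y^*)$ in place of $(x,y)$. Let $\mathcal P^*$ be the law of this report when $(x,y)\sim\mathcal P_0$. For a collective of size $\alpha\in(0,1]$, the firm trains a classifier $f\colon\mathcal X\to\mathcal Y$ on

$$
\mathcal P=\alpha\mathcal P^*+(1-\alpha)\mathcal P_0 ,
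$$

and the collective's success is

$$
S(\alpha)=\Pr_{x\sim\mathcal P_0}\{f(g(x))=y^*\}.
$$

The signal is *$\xi$-unique* when $\mathcal P_0(\mathcal X^*)\le\xi$. The *gap* of the target label is

$$
\Delta=\sup_{x\in\mathcal X^*}\Big(\max_{y\in\mathcal Y}\mathcal P_0(y|x)-\mathcal P_0(y^*|x)\Big)\in[0,1].
$$

**Definition 1 (Two senses of suboptimality).** Let $0\le\epsilon<1/2$. Suppose that at each $x\in\mathcal X^*$, the label $f(x)$ maximizes some distribution $\mathcal P'(\cdot|x)$ on $\mathcal Y$. We call $f$ *$\epsilon$-suboptimal* on $\mathcal X^*$

- *in the mixture sense* if each $\mathcal P'(\cdot|x)$ equals $(1-\epsilon)\mathcal P(\cdot|x)+\epsilon\mathcal Q_x$ for some distribution $\mathcal Q_x$;
- *in total variation* if each $\mathcal P'(\cdot|x)$ satisfies $\frac12\sum_y|\mathcal P'(y|x)-\mathcal P(y|x)|\le\epsilon$.

Ties may be broken arbitrarily. At $\epsilon=0$, both conditions say that $f$ is Bayes optimal on the signal set.

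## 3 Signal planting in classification

### 3.1 Guaranteeing success

A single formula covers both senses of suboptimality.

**Theorem 1.** *Let the collective play the feature–label strategy with a $\xi$-unique signal, and let $f$ be $\epsilon$-suboptimal on $\mathcal X^*$. Put $m=\epsilon/(1-\epsilon)$ for the mixture sense and $m=2\epsilon$ for total variation. Then*

$$
S(\alpha)\;\ge\;1-\frac{1-\alpha}{\alpha}\cdot\frac{\Delta+m}{1-m}\cdot\xi. \tag{2}
$$

Explicitly, the constant $K=(\Delta+m)/(1-m)$ is

$$
K=\frac{(1-\epsilon)\Delta+\epsilon}{1-2\epsilon}\quad\text{(mixture)},
\qquad
K=\frac{\Delta+2\epsilon}{1-2\epsilon}\quad\text{(total variation)}.
$$

The mixture case is therefore exactly (1). Solving (2) for $\alpha$ bounds the critical mass, the smallest collective size that reaches a prescribed level of success.

**Corollary 2.** *In the setting of Theorem 1, a collective attains success at least $S^*\in(0,1)$ whenever*

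$$
\alpha\;\ge\;\frac{K\xi}{1-S^*+K\xi}.
$$

### 3.2 Matching the bound

The following example shows that the two senses need different constants.

**A counterexample to (1) in total variation.** Take $\mathcal X=\mathcal Y=\{0,1\}$, $g\equiv1$, and $y^*=1$. Under $\mathcal P_0$, let the label always be $0$ and let $x=1$ have probability $\xi=2/5$. Then $\Delta=1$. With $\alpha=1/2$ and $\epsilon=1/4$, inequality (1) asserts that $S(\alpha)\ge1/5$.

At $x=1$, the target label has probability $5/7$ under $\mathcal P$. Moving mass $1/4$ from label $1$ to label $0$ lowers this to $13/28<1/2$. So $f\equiv0$ is $1/4$-suboptimal in total variation, and against it $S(\alpha)=0$.

The step that fails in the original proof is in its coupling lemma, which asserts that total variation distance at most $\epsilon$ gives a representation $\mathcal P'=(1-\epsilon)\mathcal P+\epsilon\mathcal Q$. Such a representation forces $\mathcal P'\ge(1-\epsilon)\mathcal P$, whereas here $13/28<\frac34\cdot\frac57$.

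More generally, Theorem 1 is the strongest guarantee possible in terms of $\alpha,\xi,\Delta,\epsilon$.

**Proposition 3.** *Fix $\alpha\in(0,1)$, $\xi\in(0,1]$, $\Delta\in[0,1]$, $\epsilon\in[0,1/2)$, and either sense of suboptimality. For every $s\in(0,1)$ larger than the right side of (2), there are a binary classification problem with these parameters and an $\epsilon$-suboptimal classifier for which $S(\alpha)=s$.*

## 4 Discussion

The proof compares $f$ with only one competitor: the classifier that outputs $y^*$ on the signal set and agrees with $f$ elsewhere. It therefore applies to firms that are far from Bayes optimal. If this competitor's accuracy under $\mathcal P$ exceeds that of $f$ by at most $r$, the comparison in Section 1.1 gives

$$
\alpha\,(1-S(\alpha))\le(1-\alpha)\Delta\xi+r .
$$

In particular, (1) with $\epsilon=0$ holds for a firm that minimizes classification error over any class closed under this overwriting. A firm can resist a rare signal only by giving up accuracy on its own training distribution.

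## A Proofs

### A.1 Proof of Theorem 1

For $x\in\mathcal X^*$, write $d(x)=\mathcal P(y^*|x)-\mathcal P(f(x)|x)$. Definition 1 gives

$$
0\;\ge\;\mathcal P'(y^*|x)-\mathcal P'(f(x)|x)\;\ge\;
\begin{cases}
(1-\epsilon)\,d(x)-\epsilon & \text{(mixture)},\\
d(x)-2\epsilon & \text{(total variation)},
\end{cases}
$$

so $d(x)\le m$. Let $F=\{x\in\mathcal X^*: f(x)\ne y^*\}$, and set

$$
W(x,y)=\mathbf 1\{x\in F\}\,\big(\mathbf 1\{y=y^*\}-\mathbf 1\{y=f(x)\}-m\big).
$$

Conditioning on $x$ gives $\mathbb E_{\mathcal P}W\le0$ and $\mathbb E_{\mathcal P_0}W\ge-(\Delta+m)\,\mathcal P_0(F)\ge-(\Delta+m)\,\xi$. Under $\mathcal P^*$, the label is always $y^*$ and $F$ has probability $1-S(\alpha)$. Hence

$$
0\;\ge\;\mathbb E_{\mathcal P}W
\;=\;\alpha\,\mathbb E_{\mathcal P^*}W+(1-\alpha)\,\mathbb E_{\mathcal P_0}W
\;\ge\;\alpha(1-m)\big(1-S(\alpha)\big)-(1-\alpha)(\Delta+m)\,\xi .
$$

Dividing by $\alpha(1-m)>0$ gives (2). $\qquad\blacksquare$

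### A.2 Proof of Proposition 3

Put $q=1-s\in(0,1)$. The assumption on $s$ reads

$$
\alpha(1-m)\,q<(1-\alpha)(\Delta+m)\,\xi. \tag{3}
$$

Take $\mathcal X=[0,1]$, $\mathcal Y=\{0,1\}$, and $y^*=1$. Under $\mathcal P_0$, let $x$ be uniform and let $\mathcal P_0(1|x)=(1-\Delta)/2$ for every $x$, so that the gap is $\Delta$. Define

$$
g(x)=\begin{cases}\xi x/q, & x<q,\\ 1, & x\ge q,\end{cases}
\qquad\qquad
f(x)=\mathbf 1\{x=1\}.
$$

The signal set $\mathcal X^*=[0,\xi)\cup\{1\}$ has base probability $\xi$, and $S(\alpha)=1-q=s$. It remains to check that $f$ is $\epsilon$-suboptimal on $\mathcal X^*$.

All the mass at $x=1$ comes from the collective. So $\mathcal P(1|x=1)=1$, and we may take $\mathcal P'=\mathcal P$ there.

On $[0,\xi)$, the feature density is $q/\xi$ under $\mathcal P^*$ and $1$ under $\mathcal P_0$. By (3), the lead of label $1$ on this interval is

$$
d=\mathcal P(1|x)-\mathcal P(0|x)=\frac{\alpha q-(1-\alpha)\Delta\xi}{\alpha q+(1-\alpha)\xi}<m .
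$$

For the mixture sense, let $\mathcal Q_x$ be the point mass at label $0$. The lead under $\mathcal P'$ is then $(1-\epsilon)d-\epsilon<0$. For total variation, move mass $\min\{\epsilon,\mathcal P(1|x)\}$ from label $1$ to label $0$. The lead becomes either $d-2\epsilon<0$ or $-1$. In both cases $f(x)=0$ is the unique maximizer of $\mathcal P'(\cdot|x)$. $\qquad\blacksquare$
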